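# Large Banking Systems with Default and Recovery: Stationary Equilibria and the Erosion of Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field game of Elie, Ichiba and Laurière, a defaulted bank is replaced by a new one holding the average reserve, and the other banks pay a fraction $\gamma$ of this capital. With passive banks and $\gamma=1$, every level of the average reserve carries a steady state. We ask which level optimizing banks select. For every strictly convex running cost of the model, we prove that a stationary equilibrium exists if and only if $\gamma_*<\gamma<1$, with an explicit threshold $\gamma_*$. In particular, none exists for $\gamma=1$. In that case, when the convexity parameter $\theta$ is small, we construct equilibria and show that all of them drain the system. Default cascades eventually stop, but the average reserve decays like $t^{-1/2}$, and the expected number of defaults per bank is asymptotic to $\frac5{12}\theta^2t^2$.

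## 1 Introduction

A banking system that replaces its failed members can absorb a steady flow of defaults indefinitely. Whether it still does so when each bank minimizes its own cost is less clear. A bank has a reason to hold reserves, because the defaults of others will draw on them. It also has a reason to release them, because its costs end at its own default. We compare these two effects in the model of Elie, Ichiba and Laurière [10].

In that model, the reserve of a representative bank follows
$$dX_t=\big[\xi_t+a(\bar x_t-X_t)\big]dt+\sigma\,dW_t+\bar x_t\,(dM_t-\gamma\,de_t),\qquad \bar x_t=\mathbb E[X_t],\quad e_t=\mathbb E[M_t],\tag{1}$$
where $M$ counts the defaults, that is, the visits to zero. Until its default, the bank pays the running cost of Carmona, Fouque and Sun [6],
$$\tfrac12\xi^2-q\,\xi\,(\bar x-x)+\tfrac\epsilon2(\bar x-x)^2,\qquad \epsilon\ge q^2,\tag{2}$$
discounted at rate $r$. For $\xi=0$ and $\gamma=1$, an explicit steady state with any prescribed mean is found in [10]. The same formula solves the game when $\epsilon=q^2$, the value used in the experiments of [10, Section 3.5].

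We show that this case is exceptional. If $\epsilon>q^2$, a stationary equilibrium exists exactly when
$$\frac{r-\sqrt{(a+q)^2+\epsilon-q^2}}{r+a+q}<\gamma<1 .$$
Stationarity thus requires some outside funding of new banks, and impatient banks must not receive too much of it. If $\gamma=1$ and $\epsilon-q^2>0$ is small, every equilibrium satisfies
$$\bar x_t\sim\sigma\sqrt{\frac{6}{5(\epsilon-q^2)\,t}},\qquad e_t\sim\frac5{12}(\epsilon-q^2)\,t^2\qquad(t\to\infty).$$
These asymptotics do not involve $a$, $r$ or the initial law.

Mean field games with absorption are studied in [2, 4, 5], on a finite horizon and without singular feedback. Nadtochiy and Shkolnikov [13] allow singular feedback in a game where agents choose their connections, and find that strategic behavior removes cascades. Stationary equilibria of discounted games, and convergence to them, are obtained in [7, 8] under assumptions that do not cover (1). For the present model, the only stationary solution with $\epsilon>q^2$ that we know of concerns a modified game with a tailored exit cost [10, Section 3.3]; see Remark 5.

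Without control and with $\gamma=1$, equation (1) is the integrate-and-fire model of [3, 9] at the critical connectivity $1$. Global convergence has recently been proved for negative connectivity [1, 14], and for connectivity in $(0,1)$ under conditions on the drift and the initial law [14]. The function $h$ in Section 4.3 is the critical version of a function used in [14]. Comparison through a second primitive of the density, and a rigidity theorem for eternal solutions, appear in [1] for negative connectivity. Here we need such tools at the critical value, in the presence of cascades and of an optimal control.

Section 2 formulates the game. Section 3 proves the criterion for stationary equilibria (Theorem 4), and Section 4 treats the long time behavior (Theorem 6). The appendices contain the analysis of the best response and the construction of equilibria.

## 2 Mean Field Game Model

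As in [10], let $a\ge0$, $q>0$, $r>0$ and $\gamma\in(0,1]$. Dividing reserves and controls by $\sigma$, we take $\sigma=1$. We assume $\epsilon>q^2$ and set
$$\kappa=a+q,\qquad\theta=\sqrt{\epsilon-q^2},\qquad\rho=r+\kappa,\qquad\omega=\sqrt{\kappa^2+\theta^2}.$$
In terms of $\eta=\xi-q(\bar x-X)$, the cost (2) equals $\frac12\eta^2+\frac12\theta^2(X-\bar x)^2$.

**Controlled dynamics.** An *environment* is a pair $(\bar x,e)$. Here $\bar x$ is positive and continuous with $\int_0^\infty e^{-rt}\bar x_t^2\,dt<\infty$, and $e$ is nondecreasing and right continuous with $e_{0-}=0$. Writing $\Lambda_t=\gamma\int_{[0,t]}\bar x_s\,de_s$, we consider
$$X_t=X_{0-}+\int_0^t\big[\eta_s+\kappa(\bar x_s-X_s)\big]ds+W_t-\Lambda_t+\int_{[0,t]}\bar x_s\,dM_s .\tag{3}$$
Whenever $X$ would be nonpositive, $M$ increases by the least integer that makes it positive. At a continuity time of $e$, a defaulted bank therefore restarts from $\bar x_t$. A jump of $e$ is a *default cascade*.

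**Objective function.** Let $\tau$ be the first default after time $t$. The value function is
$$u(t,x)=\inf_\eta\ \mathbb E_{t,x}\int_t^\tau e^{-r(s-t)}\,\tfrac12\big[\eta_s^2+\theta^2(X_s-\bar x_s)^2\big]ds,\tag{4}$$
where the infimum runs over progressively measurable controls in the weak formulation. We write $v=\partial_xu$.

**Definition 1.** An *equilibrium* is an environment together with a weak solution of (3) such that, for every $t$, the control used from $t$ to the next default is optimal given the past, and
$$\mathbb E[X_t]=\bar x_t,\qquad\mathbb E[M_t]=e_t.\tag{5}$$
It is *stationary* if the law of $X_t$ is constant and $e_t=\lambda t$ for some $\lambda$.

## 3 Stationary Mean Field Game

### 3.1 The stationary HJB-FP system

Fix $\bar x\equiv L>0$ and $\Lambda_t=\beta t$ with $\beta\ge0$, and use the variable $y=x-L$. The Hamilton-Jacobi-Bellman (HJB) equation is the case $\iota=1$ of
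$$v'=\iota v^2+2(\kappa y+\beta)v-\theta^2y^2+2ru,\qquad v=u',\qquad u(-L)=0.\tag{6}$$
The case $\iota=0$ describes the cost of a passive bank ($\eta=0$) and will be needed in Section 4. In both cases the drift is $b=-(\kappa y+\beta+\iota v)$, and differentiating (6) gives
$$\tfrac12v''+bv'=\rho v-\theta^2y.\tag{7}$$
Without its boundary condition, (6) has a positive quadratic solution $Q$, where
$$Q'(y)=Ay+B,\qquad A>0,\qquad\iota A^2+(r+2\kappa)A=\theta^2,\qquad B=-\frac{A\beta}{\rho+\iota A}.\tag{8}$$

**Lemma 2.** *The value function ($\iota=1$) and the passive cost ($\iota=0$) solve (6) and have the following properties.*

*(i) $v(-L)>0$, and $p=v-Q'$ is positive and decreasing.*

*(ii) For some $y_*\ge-L$, the function $v$ is nonincreasing on $[-L,y_*]$, and nondecreasing and convex on $[y_*,\infty)$.*

*(iii) If $\iota=1$, the unique optimal feedback is $-v$. It depends continuously on $(L,\beta)$, and $|v|\le C(1+L+y^+)$ with $C$ independent of $(L,\beta)$.*

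*Proof.* The equation for $\psi=Q-u$ is
$$\tfrac12\psi''-(\kappa y+\beta+\iota Q')\psi'+\tfrac\iota2(\psi')^2=r\psi,\qquad\psi(-L)=Q(-L).$$
The constants $0$ and $Q(-L)$ are a subsolution and a supersolution, so there is a solution between them. It is positive by ODE uniqueness, and its critical points are strict minima. If $\psi'\ge0$ at some point, then $\psi'>0$ afterwards. For large $y$ we would have $\psi''\ge2r\psi$ wherever $\psi'\le1$, and $\psi$ would be unbounded.

Hence $p=-\psi'$ is positive and integrable. It satisfies $\frac12p''+bp'=(\rho+\iota A)p$, so its critical points are also strict minima, and integrability forces $p'<0$.

Thus $v$ has linear growth, and Itô's formula identifies $Q-\psi$ as the stated cost. For $\iota=1$, any control of finite cost exceeds it by $\frac12\mathbb E\int_0^\tau e^{-rs}(\eta+v)^2ds$. In particular $u\ge0$, so $v(-L)\ge0$. Equality would give $v'(-L)=-\theta^2L^2<0$, which is incompatible with $u\geq0$. This proves (i).

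Suppose a local maximum $y_1>-L$ of $v$ is followed by a lower local minimum $y_2$. Then (7) gives $\rho v(y_1)\le\theta^2y_1<\theta^2y_2\le\rho v(y_2)$, a contradiction. Since $v\to\infty$, this proves the monotonicity in (ii). On $[y_*,\infty)$ we have $0\le v'<A$, so
$$\tfrac12v'''+bv''=\iota(v')^2+(r+2\kappa)v'-\theta^2<0 .$$
Thus $v''\exp(2\int b)$ is strictly decreasing there. If $v''$ were nonpositive at one point, it would tend to $-\infty$, contradicting $v'\ge0$.

For (iii), equation (7) at an interior minimum gives $v\ge-\theta^2L/\rho$. Equation (6) at $-L$, with $v'<A$, gives $v(-L)\le C(1+L)$. The bound follows from $v'<A$. Continuity follows by compactness, since any solution with $0\le\psi\le Q(-L)$ yields the value function. ∎

The reserve regenerates at each default. Its unique invariant density $m$ and its default rate $\lambda>0$ are determined by
$$\tfrac12m'-bm=\lambda\mathbf 1_{\{y<0\}},\qquad m(-L)=0,\qquad\textstyle\int m=1 .$$
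Write $\langle f\rangle=\int fm$. Integration by parts gives
$$\big\langle\tfrac12f''+bf'\big\rangle=\lambda\,[f(-L)-f(0)].\tag{9}$$
Taking $f=y$ and $f=v$, we obtain
$$\lambda L=\beta+\kappa\langle y\rangle+\iota\langle v\rangle,\qquad\rho\langle v\rangle-\theta^2\langle y\rangle=\lambda\,[v(-L)-v(0)].\tag{10}$$

In the decomposition $v=Ay+B+p$, the term $B\le0$ is the precaution against contagion, and $p>0$ is the attraction of default. On average the second always wins.

**Proposition 3.** *For $\iota\in\{0,1\}$, if $\langle y\rangle=0$, then $v(-L)>v(0)$ and $\langle v\rangle>0$.*

*Proof.* By (10), the two conclusions are equivalent. Suppose $v(-L)\le v(0)$. By (7), $v$ is not constant on $[-L,0]$, so $y_*\le0$. The tangent to $v$ at $0$ then has nonnegative slope and, by Lemma 2(ii), lies below the whole graph. Hence $\langle v\rangle\ge v(0)\ge v(-L)>0$, which contradicts (10). ∎

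### 3.2 Existence criterion

From now on in this section, $\iota=1$. Stationary equilibria correspond exactly to the pairs $(L,\beta)$ such that
$$\beta=\gamma\lambda L,\qquad\langle y\rangle=0.\tag{11}$$
Under the first of these conditions, (10) becomes
$$(1-\gamma)\lambda L=\kappa\langle y\rangle+\langle v\rangle,\qquad(\rho\kappa+\theta^2)\langle y\rangle=\lambda\big[\rho(1-\gamma)L-v(-L)+v(0)\big].\tag{12}$$

**Theorem 4.** *Let $\epsilon>q^2$ and $\gamma\in(0,1]$. A stationary equilibrium exists if and only if*
$$\gamma_*:=\frac{r-\omega}{r+\kappa}<\gamma<1 .$$

*Proof.* Note that $\gamma>\gamma_*$ means $\rho(1-\gamma)<\kappa+\omega$.

**Necessity.** Assume (11), and put $P=v(-L)$, $S=-v(0)$ and $R=(\kappa+\omega)L$. By (12) and Proposition 3,
$$\rho(1-\gamma)L=P+S>0,$$
so $\gamma<1$. It remains to show that $P+S<R$ when $\gamma_*>0$. In that case $\theta<\rho$, so $A^2+\rho A<\rho^2$ and $A<\frac23\rho$. Lemma 2(i) then gives $S<-B<\frac25\beta$.

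Since $v(-L)>v(0)$, we have $y_*>-L$ and $v'(-L)\le0$. Let $\chi(z)=z-2\kappa L-\theta^2L^2/z$, which is increasing on $(0,\infty)$ and vanishes at $R$. Equation (6) at $-L$ gives $\chi(P)\le-2\beta$, so $P<R$. We may therefore assume $S>0$.

If $P>R/2$, then
$$2\beta\le\chi(R)-\chi(P)=(R-P)\Big(1+\frac{\theta^2L^2}{RP}\Big)\le3(R-P),$$
and hence $S<R-P$.

If $P\le R/2$, it suffices to show that $2S<\theta L$. By (7), $\theta^2y_*\le\rho v(y_*)<0$, so $v'(0)\ge0$. Let $y_0\in(-L,0)$ be the first zero of $v$. Then $v'(y_0)\le0$ and $v\le0$ on $[y_0,0]$. Equation (6) at $y_0$ gives $2ru(0)\le2ru(y_0)\le\theta^2L^2$. At $0$ it now gives
$$0\le S^2-2\beta S+\theta^2L^2<\theta^2L^2-4S^2,$$
as required.

**Sufficiency.** Let $\gamma_*<\gamma<1$. For $y>0$ we have $b\le-\kappa y$, because $\beta+B\ge0$. Hence $me^{\kappa y^2}$ decreases there, and the moments of $y^+$ are bounded uniformly in $(L,\beta)$.

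Consider the continuous function
$$\beta-\gamma\lambda L=(1-\gamma)\beta-\gamma\big(\kappa\langle y\rangle+\langle v\rangle\big).$$
It is negative at $\beta=0$. It is positive for large $\beta$, uniformly for $L$ in a compact interval $[L_0,L_1]\subset(0,\infty)$. Its zero set therefore contains a connected set joining $\{L=L_0\}$ to $\{L=L_1\}$. We show that, on the zero set, $\langle y\rangle$ is positive for small $L$ and negative for large $L$. This yields a solution of (11).

*Small $L$.* Suppose $L\le1$ and $\langle y\rangle\le0$. By (12) and Lemma 2(iii), $\lambda L\le C$. Since $b\le C$, we have $m'\le2\lambda+Cm$. So $m\le C$ on $[-L,L]$, and this interval has mass at most $CL$. By Markov's inequality its mass is at least $\frac12$. Thus $L$ is bounded away from zero.

*Large $L$.* Suppose $\langle y\rangle\ge0$ along a sequence $L\to\infty$. Then $\langle|y|\rangle\le2\langle y^+\rangle\le C$, and (9) with $f=y^2$ gives
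$$\lambda L^2=1+2\langle by\rangle\le1+2\langle|vy|\rangle\le CL .$$
So $\beta=\gamma\lambda L$ is bounded. Since $p$ decreases and $u\ge0$,
$$v(0)\le p(0)\le\psi(-1)\le Q(-1)\le C .$$

By (6) and Lemma 2(iii), a subsequence of the functions $z\mapsto v(-L+z/L)/L$ converges locally uniformly on $[0,\infty)$ to a solution of
$$V'=V^2-2\kappa V-\theta^2 .$$
By Lemma 2(i), $V\ge-A$. If $V(0)<\kappa+\omega$, then $V$ tends to the other root $\kappa-\omega$. This is impossible, because (8) and $r>0$ give $A<\omega-\kappa$. Therefore
$$\liminf\ \frac{v(-L)-v(0)}{L}\ge\kappa+\omega>\rho(1-\gamma),$$
and (12) gives $\langle y\rangle<0$, a contradiction. ∎

**Remark 5.** In [10, Section 3.3], the exit cost $Q(-L)$ is added so that $u=Q$. The identities (12) still apply and give $\gamma=1+A/\rho$. The value stated there is the reciprocal of this one. The quadratic solution thus requires $\gamma>1$.

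## 4 Evolutionary Mean Field Game

### 4.1 Erosion of the reserves

We now take $\gamma=1$. Taking expectations in (3) shows that $\dot{\bar x}_t=\mathbb E[\eta_t]$ whenever (5) holds.

**Theorem 6.** *Fix $a,q,r$, and let $X_{0-}>0$ have a density, finite moments of all orders, and mean $x_0$. There is $\theta_0>0$ such that, for $0<\theta\le\theta_0$, an equilibrium exists, and every equilibrium has the following properties.*

*(i) After a finite time, $e$ is continuous and $\bar x$ is strictly decreasing. There is no cascade at any time if, for some $\delta>0$,*
$$X_{0-}\text{ is unbounded and }\ \mathbb P(X_{0-}\le x)\le(1-\delta)\,x/x_0\ \text{ for }0\le x\le x_0.\tag{13}$$

*(ii) As $t\to\infty$,*
$$\bar x_t\sim\sqrt{\frac6{5\theta^2t}},\qquad e_t\sim\frac5{12}\,\theta^2t^2.\tag{14}$$
*Moreover, $X_t/\bar x_t$ converges in law to the sum of a uniform variable on $(0,1)$ and an independent exponential variable of mean $\frac12$.*

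The steady states of [10] satisfy (13), as shown in Section 4.4. Definition 1 does not impose the minimal ("physical") jump rule of [9]. The conclusions therefore hold in particular for equilibria that obey this rule, but when (13) fails we do not claim that the equilibrium we construct obeys it. Uniqueness of equilibria, and the validity of (14) for large $\theta$, remain open.

In the proof, $c$ and $C$ denote positive constants that depend only on $\kappa$, $r$ and the initial law. We fix $\mu=\min(r,1)/4$ and assume $\theta^2\le\mu(\rho-\mu)$. An environment is *tame* if $e^{-\mu t}\bar x_t$ is nonincreasing. We also set
$$\pi_t=\theta^2\int_t^\infty e^{-\rho(s-t)}\bar x_s\,ds .$$
In a tame environment, $\pi_t\le\theta^2\bar x_t/(\rho-\mu)\le\mu\bar x_t$.

### 4.2 Estimates on the optimal control

**Lemma 7.** *The environment of every equilibrium is tame.*

*Proof.* From time $t$ on, replace $\eta$ by $\eta-\zeta$, where $\zeta=(\eta-\pi)^+$. The reserve decreases by $\int_t^se^{-\kappa(s-s')}\zeta_{s'}ds'$, and default occurs at some $\tau'\le\tau$. Before $\tau'$, the state cost increases by at most $\theta^2\bar x_s$ times this decrease. By Fubini's theorem, the total increase is at most $\int_t^{\tau'}e^{-r(s-t)}\pi_s\zeta_s\,ds$. The control cost decreases at the rate $\pi\zeta+\frac12\zeta^2$. Optimality thus forces $\eta\le\pi$, and so $\dot{\bar x}\le\pi$.

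Since $\dot\pi=\rho\pi-\theta^2\bar x$, it follows that
$$\frac d{dt}(\pi-\mu\bar x)\ge(\rho-\mu)(\pi-\mu\bar x).$$
By the Cauchy-Schwarz inequality $\pi_t=O(e^{rt/2})$, whereas $\rho-\mu>r/2$. Hence $\pi\le\mu\bar x$ at all times. ∎

**Lemma 8.** *In a tame environment, the following hold.*

*(i) The unique optimal feedback is $-v$, and*
$$0\le u(t,x)\le C\theta^2x\,(1+x+\bar x_t^3),\qquad-\pi_t\le v(t,x)\le C\theta^2(1+x+\bar x_t^3).\tag{15}$$

*(ii) Suppose $u(s,x)\le e^{3\mu(s-t)}(kx+k'x^2)$ for $s\ge t$ and $x\le1$. Then, along the optimal path from any $(t,x)$,*
$$-\theta^2\,\mathbb E\int_t^\tau e^{-\rho(s-t)}\bar x_s\,ds\le v(t,x)\le k+\theta^2\,\mathbb E\int_t^\tau e^{-\rho(s-t)}X_s\,ds.\tag{16}$$

*(iii) In the variable $z=x+\Lambda_t$, the function $u$ is a $W^{1,2}_{p,\mathrm{loc}}$ solution of the HJB equation in $\{z>\Lambda_t\}$, for all $p<\infty$. If tame environments converge ($\bar x$ locally uniformly, $e$ at continuity points), then $v$ converges locally uniformly in the limiting set.*

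The proof is in Appendix A. When the mean is small, banks are short-lived and these bounds improve.

**Lemma 9.** *Suppose (3) and (5) hold in a tame environment, with $-v(t,X_t)\le\eta_t\le\pi_t$. Then, writing $L=\bar x_t$,*
$$u(t,x)\le C\theta^2Lx(L+x)^2,\qquad|v(t,x)|\le C\theta^2L(L+x)^2,\qquad v(t,x)\le C_1\theta^2(x+L+L^3).\tag{17}$$

*Proof.* If $L$ exceeds a fixed small constant, this follows from (15). So let $L$ be small. On $[t,t+2]$ we have $\bar x\le2L$ and $|\dot{\bar x}|\le C$, and the drift $\eta+\kappa(\bar x-X)$ is at most $CL$.

Let $s\in[t,t+1]$. By Markov's inequality, $X_s\le2\bar x_s$ with probability at least $\frac12$. Such a bank defaults during $(s,s+\bar x_s^2]$ with probability at least $c$. On that interval $\bar x\ge\bar x_s/2$. Hence
$$\Lambda_{s+\bar x_s^2}-\Lambda_s\ge c\,\bar x_s\ge c\,\bar x_s^2/(2L).$$
Chaining such intervals gives $\Lambda_{s'}-\Lambda_s\ge c(s'-s)/L-CL$ for $t\le s\le s'\le t+1$. Any bank using a control $\eta\le\pi$ and not defaulting in $(s,s']$ therefore satisfies
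$$X_{s'}\le X_s+CL-c(s'-s)/L+W_{s'}-W_s.\tag{18}$$

For such a bank started at $(t,x)$, and for $j=1,2$, we deduce
$$\mathbb E\int_t^\tau e^{-r(s-t)}(X_s+\bar x_s)^j\,ds\le CL(L+x)^{j+1}.\tag{19}$$
Indeed, on $[t,t+1]$ this follows from (18) by Brownian scaling. Since $2\mu<r$, the remainder is at most $C\,\mathbb E[(1+X_{t+1})^j;\tau>t+1]$. By (18), this is $O(e^{-c/L^2})$ if $x\le c/(2L)$, and $O(x^j)=O(Lx^{j+1})$ otherwise.

Taking $\eta=0$ and $j=2$ gives $u(t,x)\le C\theta^2L(L+x)^3$, a bound now valid at every time. If $x\le L$, use $\eta=0$ until the reserve leaves $(0,L)$ or a time $L^2$ has elapsed. Itô's formula for $1-e^{-x/L}$ shows that this phase has mean duration at most $CLx$, and that the bank survives it with probability at most $Cx/L$. Thus $u(t,x)\le C\theta^2L^3x$, which completes the first bound.

We may now use (16) with $k=C\theta^2L^3$. The second bound follows from (19). The third follows from $\mathbb E[X_s;\tau>s]\le x+CLe^{\mu(s-t)}$. ∎

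For an equilibrium, let $t_*\le\infty$ be the first time at which $\bar x$ reaches $3x_0$. For $t<t_*$ and every $j$,
$$|\eta_t|\le C\theta^2(\bar x_t+X_t),\qquad|\dot{\bar x}_t|\le C\theta^2\bar x_t,\qquad\mathbb E[(X_t/\bar x_t)^j]\le C_j.\tag{20}$$
The first two bounds follow from (15) and (17). For the third, the moments of $X_t$ are bounded, because the drift is mean reverting and restarts occur below $3x_0$. So it suffices to consider $t\ge1$ with $L=\bar x_{t-1}$ small; note that $L$ is comparable to $\bar x_t$. Apply (18) from time $t-1$ or from the last default, whichever is later:
$$X_t\le\Big(X_{t-1}-\frac c{2L}\Big)^++CL+\sup_{t-1\le s\le t}\Big(W_t-W_s-\frac{c(t-s)}{2L}\Big).$$
The first term is at most $CLX_{t-1}^2$. The last is stochastically dominated by an exponential variable of mean $CL$. This proves (20).

### 4.3 The end of default cascades

Set $Y=X/\bar x$, and use the clock $s=\int_0^t\bar x^{-2}$. We keep the names $M$ and $e$ for the time-changed objects, and write $W$ for the new Brownian motion. Then
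$$Y=\varphi-e+M,\qquad d\varphi=b(s,Y)\,ds+dW,\qquad b(s,y)=\kappa\bar x^2(1-y)+\bar x\eta-y\,\bar x\,\dot{\bar x}.\tag{21}$$
In an equilibrium, let $s_*$ be the time corresponding to $t_*$. Before $s_*$, (20) gives
$$|b(s,y)-\kappa\bar x^2(1-y)|\le C\theta^2\bar x^2(1+y).\tag{22}$$

**Lemma 10.** *In (21), suppose that $|b|\le K(1+y)$ and $\mathbb E[Y^2]\le K$ on $[0,S)$, and that $\mathbb E[Y]\ge1$ on $[0,S]$. Then $de$ gives mass at most $N$ to every closed subinterval of $[0,S]$ of length at most one, where $N$ depends only on $K$ and the initial law.*

*Proof.* Since $M$ is integer valued,
$$\mathbb E|Y_s-1|\ge\mathbb E\,\mathrm{dist}(\varphi_s-e_s,\mathbb Z).$$
The right side is bounded below by a positive constant. For small $s$, this holds because $Y_{0-}$ has a density. For $s\ge\delta$, the variable $\varphi_s$ is the sum of $\varphi_{s-\delta}$, an independent Gaussian of variance $\delta$, and an error of order $\delta$ in $L^1$. This gives a lower bound of order $\sqrt\delta$ for fixed small $\delta$.

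If $de$ gives mass at least $n$ to $[s',s]$, then
$$Y_s\le\max(1,Y_{s'-}-n)+\operatorname{osc}_{[s',s]}\varphi .$$
Since $\mathbb E[Y_s]\ge1$, we get
$$\mathbb E|Y_s-1|\le2\,\mathbb E(Y_s-1)^+\le2K/n+O\big(\sqrt{s-s'}\big).$$
This bounds $n$ on intervals of a fixed small length, and the lemma follows. ∎

In an equilibrium, Itô's formula gives the weak Fokker-Planck equation
$$d\,\mathbb E f(Y)=\mathbb E\big[\tfrac12f''(Y)+b\,f'(Y)\big]ds+\big[f(1)-f(0)-\mathbb Ef'(Y)\big]\,de^c,\tag{23}$$
apart from the jumps at cascades. Here $e^c$ is the continuous part of $e$. Define
$$h(s,y)=\min(y^+,1)-\mathbb P(Y_s\le y),\qquad y\in\mathbb R .$$
In terms of $h$, equation (23) reads
$$dh=\Big[\tfrac12h_{yy}+\tfrac12(\delta_1-\delta_0)+b\,(\mathbf 1_{(0,1)}-h_y)\Big]ds+h_y\,de^c.\tag{24}$$

At a cascade of size $\Delta$, let $F$ be the distribution function of $Y_{s-}$. By (5), $\Delta=\sum_{k\ge0}F(\Delta-k)$. For $0<y\le1$, we also have $\mathbb P(Y_s\le y)=\sum_{k\ge0}[F(y+\Delta-k)-F(\Delta-k)]$. Since $\sum_{k\ge0}\min((z-k)^+,1)=z$ for $z\geq0$, we obtain
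$$h(s,y)=\sum_{k\ge0}h(s-,\,y+\Delta-k),\qquad0<y\le1.\tag{25}$$
For $y>1$ we simply have $h(s,y)=h(s-,y+\Delta)$.

**Proposition 11.** *There are a time $s_1$ and a modulus of continuity such that, for all small $\theta$ and every equilibrium, $h\ge0$ and $e$ has this modulus on $[s_1,s_*)$. Under (13), this holds from time $0-$.*

*Proof.* We have $dY\ge-C(1+Y)ds+dW-de$. By Lemma 10 and variation of constants,
$$\mathbb P(Y_s>N+2)\ge c\qquad\text{for }1\le s<s_*,$$
and likewise for $Y_{s-}$. If $X_{0-}$ is unbounded, this holds from time $0-$.

**A barrier.** Choose a constant $\ell$ with $\ell\ge2+2|b|$ for $0\le y\le1$. Let $g(y)=\varepsilon(e^{\ell y}-1)$ on $[0,1]$, with $\varepsilon$ so small that $g(1)\le c$. Let $g$ decrease linearly to zero on $[1,2]$ and vanish elsewhere. By (22), $b\ge-\varepsilon$ on $[0,1]$ for small $\theta$. For $s\geq1$, set
$$H=h-g+\alpha_s,\qquad\alpha_s=(2-\varepsilon(s-1))^+ .$$
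Then $H\ge0$ at $s=1$, and $H\ge0$ outside $(0,1)$ at all later times. On $(0,1)$, equation (24) gives
$$dH=\big[\tfrac12H_{yy}-bH_y+\big(\tfrac12g''-bg'+b+\dot\alpha\big)\big]ds+(H_y+g')\,de^c,$$
where $g'\ge0$ and $\frac12g''-bg'+b+\dot\alpha\ge0$.

We test this equation against $H^-$. To justify this, use the frame $y+e_s$. There $h-g$ solves the heat equation with a source made of two parts: a bounded family of finite measures, hence bounded in $H^{-1}(\mathbb R)$, and an $L^2$-valued measure in time dominated by $C\,de$. Thus $h-g\in L^2_{\rm loc}(H^1)$, and the usual chain rule applies. Apart from jumps, it gives
$$\tfrac12\,d\|H^-\|_2^2\le\Big(-\tfrac12\|\partial_yH^-\|_2^2+C\|H^-\|_2\|\partial_yH^-\|_2\Big)ds\le C\|H^-\|_2^2\,ds .$$

At a cascade, let $y'\in(0,1]$ be congruent to $y+\Delta$ modulo one. Then (25) implies $H(s,y)\ge H(s-,y')$ for almost every $y\in(0,1)$. If $y+\Delta\le1$, this holds because $g$ increases. Otherwise it holds because the term $k=0$ in (25) is at least $g(1)$. So cascades do not increase $\|H^-\|_2$.

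By Gronwall's lemma, $H\ge0$. Hence $h\ge g$ from time $s_1=1+2/\varepsilon$ on. Under (13), decrease $\varepsilon$ so that $h(0-,\cdot)\ge g$, and run the same argument from $0-$ with $\alpha=0$.

**The modulus.** Let $s<s'\le s+1$ lie in this time range. Put $\Delta=e_{s'}-e_s$ and $\Omega=\operatorname{osc}_{[s,s']}\varphi$. Then
$$M_{s'}-M_s\le\#\{k\ge0:Y_s\le\Delta+\Omega-k\}.$$
Since $h\ge0$, we have $\sum_{k\ge0}\mathbb P(Y_s\le z-k)\le z-h(s,z)$ for $z\geq0$. Taking expectations, we get, for $0<\delta\le1$,
$$\Delta\le\Delta+\delta-h(s,\Delta+\delta)+\mathbb E[1+\Omega;\ \Omega>\delta].$$
As $\Delta\le N$, we have $h(s,\Delta+\delta)\ge g(\Delta\wedge1)$. Therefore $g(\Delta\wedge1)\le\delta+C\sqrt{s'-s}/\delta$. Taking $\delta=(s'-s)^{1/4}$ gives the modulus. ∎

### 4.4 Eternal solutions of the Fokker-Planck equation

Let $\hat\kappa\ge0$ and $b=\hat\kappa(1-y)$. An *eternal solution* is a solution of (23) for $s\in\mathbb R$ such that $e$ is nondecreasing and uniformly continuous, $h\ge0$, and the laws have mean one and uniformly bounded moments of each order.

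By [10, Theorem 5], there is a stationary solution with $e_s=\lambda_*s$, whose probability density
$$p_*(y)=2\lambda_*\int_0^{y\wedge1}\exp\big(\hat\kappa(z^2-y^2)+2(\lambda_*-\hat\kappa)(z-y)\big)\,dz$$
has mean one. For $\hat\kappa=0$ we have $\lambda_*=1$, and $p_*$ is the law in Theorem 6(ii), of variance $\frac13$.

For this solution, $\frac12h''+(\lambda_*-b)h'=-b\le0$ on $(0,1)$, with $h(0)=0$, $h'(0+)=1$ and $h(1)>0$. By the minimum principle, $h(y)\ge\delta y$ on $[0,1]$ for some $\delta>0$. So it is an eternal solution, and it satisfies (13).

**Proposition 12.** *Every eternal solution has density $p_*$ at all times, and $de=\lambda_*ds$.*

*Proof.* Let $w(s,y)=\int_{-\infty}^yh(s,z)\,dz$. Then $0\le w\le\frac12\min(y^2,1)$, and $w=\frac12-\mathbb E(Y-y)^+$ for $y\ge1$. Integrating (24) gives
$$dw=\big[\tfrac12w_{yy}+\hat\kappa(y-1)w_y-\hat\kappa w+\Sigma(y)\big]ds+w_y\,de,\tag{26}$$
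where
$$\Sigma(y)=\hat\kappa\int_0^{y^+}(1-z)^+dz-\tfrac12\mathbf 1_{(0,1)}(y).$$
The function $\Sigma$ is nondecreasing on $(0,\infty)$ and jumps by $\frac12$ at $1$. In the frame $y+e_s$, equation (26) has locally bounded coefficients, so $w$ belongs to $W^{1,2}_{p,\rm loc}$ there.

Fix $s$. For a Brownian motion $W'$ and $y>0$, let
$$Z_t=y+\int_0^t\hat\kappa(Z_{t'}-1)\,dt'+e_s-e_{s-t}+W'_t .$$
By the Itô-Krylov formula [12], the process
$$e^{-\hat\kappa t}w(s-t,Z_t)+\int_0^te^{-\hat\kappa t'}\Sigma(Z_{t'})\,dt'$$
is a martingale. Define $w^*$ and $Z^*$ in the same way from the stationary solution, with the same $W'$. If $dD_s=e^{\hat\kappa s}(de_s-\lambda_*ds)$, then
$$Z_t-Z_t^*=e^{\hat\kappa(t-s)}(D_s-D_{s-t}).$$

**Claim.** *If $D_s$ is the maximum or the minimum of $D$ on $(-\infty,s]$, then $D$ is constant there and $w(s,\cdot)=w^*$.*

Label the two solutions so that $Z^1\ge Z^2$, and stop both martingales at $\zeta\wedge T$, where $\zeta$ is the first zero of $Z^2$. At $\zeta$ we have $w^2=0\le w^1$. The difference of the terms at $T$ tends to zero as $T\to\infty$. For $\hat\kappa>0$, this is due to the discount. For $\hat\kappa=0$, equation (23) with $f=(y-1)^2$ gives
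$$D_s=\text{const}-\operatorname{Var}(Y_s).\tag{27}$$
So $D$ is bounded, both processes tend to $+\infty$, and both values of $w$ tend to $\frac12$. In either case,
$$\frac{y^2}2\ge w^1(s,y)-w^2(s,y)\ge\frac12\,\mathbb E\int_0^\zeta e^{-\hat\kappa t}\,\mathbf 1_{\{Z_t^2<1\le Z_t^1\}}\,dt.\tag{28}$$

Suppose the continuous deterministic function $Z^1-Z^2$ exceeds some $\delta\in(0,1)$ on a compact time interval $I\subset(0,\infty)$. The term involving $e$ pushes $Z^2$ upwards, by a locally bounded amount. So, for small $y$, with probability at least a constant times $y$, the process $Z^2$ survives for a short fixed time and then lies in a fixed compact subset of $(0,\infty)$. By the support theorem, it then survives and stays in $(1-\delta,1)$ during $I$ with probability bounded below.

The right side of (28) is therefore at least a constant times $y$, which is impossible as $y\downarrow0$. Thus $Z^1=Z^2$. Applying (28) with both labelings gives $w^1(s,\cdot)=w^2(s,\cdot)$, and the claim follows.

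**Conclusion.** If $\hat\kappa>0$, normalize $D_{-\infty}=0$. Unless $D\equiv0$, it attains a positive running maximum or a negative running minimum, contrary to the claim.

If $\hat\kappa=0$, take time translates along which $D$ tends to its supremum. By the moment bounds and the uniform continuity of $e$, a subsequence converges to an eternal solution whose function $D$ is maximal at time $0$. By the claim and (27), $\inf_s\operatorname{Var}(Y_s)=\frac13$. In the same way $\sup_s\operatorname{Var}(Y_s)=\frac13$.

In both cases $D$ is constant, and the claim applies at every time. ∎

### 4.5 Proof of Theorem 6

Existence is proved in Appendix B. Consider any sequence of equilibria with small parameters $\theta_n$, and times $t_n\to\infty$, such that
$$\max_{[0,t_n]}\bar x\le2x_0,\qquad L_n:=\bar x_{t_n}\to L\ge0,\qquad\theta_nL_n\to0 .$$
With the convention $\dot{\bar x}_t=-\mathbb E\,v(t,X_t)$, we claim that
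$$\frac{\dot{\bar x}_{t_n}}{\theta_n^2L_n^3}\longrightarrow-G(L),\qquad\text{where }G(L)>0\text{ and }G(0)=\frac5{12}.\tag{29}$$

**The population.** Move the origin of the clock $s$ to $t_n$. By (20), $\bar x/L_n\to1$ locally uniformly, so this clock agrees asymptotically with $(t-t_n)/L_n^2$. By (20), (23) and Proposition 11, the laws of $Y$ are tight and equicontinuous in time, and $e$ is equicontinuous. By (22), every limit is an eternal solution with $\hat\kappa=\kappa L^2$. Proposition 12 now gives
$$\mathcal L(X_{t_n}/L_n)\to p_*,\qquad e_s-e_0\to\lambda_*s\quad\text{locally uniformly}.\tag{30}$$

**The value function.** Let
$$U_n(s,y)=\frac{u(t_n+L_n^2s,\,L_ny)}{\theta_n^2L_n^4}.$$
On each compact time interval, (17) gives $0\le U_n\le Cy(1+y)^2$ and $|\partial_yU_n|\le C(1+y)^2$ for large $n$. In the rescaled HJB equation, the quadratic term has coefficient $\frac12\theta_n^2L_n^4\to0$.

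By (30) and interior parabolic estimates, a subsequence of $(U_n,\partial_yU_n)$ converges locally uniformly in $\{y>0\}$. The limit $U$ obeys the same bounds and solves
$$U_s+\tfrac12U_{yy}+\big[\hat\kappa(1-y)-\lambda_*\big]U_y+\tfrac12(y-1)^2=rL^2U .$$
For the diffusion with this drift, killed at zero, $\mathbb E[(1+Y_T)^3;\tau>T]\to0$. The Feynman-Kac formula therefore identifies $U$ with the time-independent cost of a passive bank. By (30) and the moment bounds, (29) holds with $G(L)=\int U'p_*$.

If $L>0$, Proposition 3 with $\iota=0$, applied to the rescaled parameters, gives $G(L)>0$. If $L=0$, then $\frac12U''-U'+\frac12(y-1)^2=0$. Polynomial growth forces
$$U'(y)=\tfrac12\Big[(y-1)^2+(y-1)+\tfrac12\Big],\qquad\text{so}\qquad G(0)=\tfrac12\Big(\tfrac13+\tfrac12\Big)=\tfrac5{12}.$$

**Decay to zero.** There are $\theta_0,T,c>0$ such that every equilibrium with $\theta\le\theta_0$ satisfies
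$$\dot{\bar x}_t\le-c\,\theta^2\bar x_t^3\qquad\text{whenever }t\ge T\text{ and }\max_{[0,t]}\bar x\le2x_0 .$$
Otherwise, a sequence with $\theta_n\to0$ would contradict (29). By (20), we can decrease $\theta_0$ so that $\bar x<2x_0$ on $[0,T]$. Then $\bar x$ never reaches $2x_0$, and it decreases to zero after $T$. In particular $t_*=\infty$, and Proposition 11 gives (i).

**Asymptotics.** Apply (29) and (30) to one fixed equilibrium, with $L=0$. We get $\frac d{dt}\bar x_t^{-2}\to\frac56\theta^2$, together with the limiting law of $X_t/\bar x_t$. Since $\lambda_*=1$, the increments of $e$ over unit intervals of the clock $s$ tend to one. Hence
$$e_t\sim\int_0^t\bar x_{t'}^{-2}\,dt'\sim\frac5{12}\,\theta^2t^2 .\qquad∎$$

## A Proof of Lemma 8

We first take a smooth tame environment and controls bounded by a constant $R$. By the classical theory of nondegenerate control [11, 12], the value function then satisfies dynamic programming and the corresponding HJB equation. We derive bounds that do not depend on $R$ or on the smoothness.

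**Bound on $u$.** Let $K_s=(1+\bar x_t)e^{\mu(s-t)}$ and
$$J(s,x)=K_s^2\big(1-e^{-2(\kappa+1)K_sx}\big).$$
Write $\mathcal A=\partial_s+\frac12\partial_{xx}+\kappa(\bar x_s-x)\partial_x-r$. Using $ze^{-z}\le1-e^{-z}$, we find
$$\mathcal AJ\le-(r-3\mu)J-2K_s^4e^{-2(\kappa+1)K_sx}\le-cK_s^2,\qquad\mathcal A(x^2/r)\le CK_s^2-x^2 .$$
Both functions increase in $x$, so the contribution of $\Lambda$ has a favorable sign. Hence $\theta^2(x^2/r+CJ)$ bounds the cost of $\eta=0$. This gives the first part of (15), and also
$$u(t,x)\le C(1+x^2+\bar x_t^2).\tag{31}$$

**Bounds on $v$.** Let a bank started at $x\pm\delta$ copy the optimal control for $x$ until one of the two banks defaults. The gap between them is $\delta e^{-\kappa(s-t)}$.

The bank started at $x-\delta$ defaults first, and its extra state cost is at most $\theta^2\bar x_s$ times the gap. This gives the lower bounds in (15) and (16). In particular the optimal control is at most $\pi$, so $\mathbb E[X_s;\tau>s]\le x+C\bar x_te^{\mu(s-t)}$.

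For the bank started at $x+\delta$, the extra state cost is at most $\theta^2X_s$ times the gap, plus $O(\delta^2)$. At time $\tau$ it holds at most $\delta$. Since $3\mu<r$, its discounted continuation cost is at most $k\delta+k'\delta^2$. This proves the upper bound in (16). Taking $k=C\theta^2(1+\bar x_t^3)$ completes (15).

**Passage to the limit.** In the variable $z=x+\Lambda_t$, the state has continuous paths, and the HJB equation for $R=\infty$ is
$$u_t+\tfrac12u_{zz}+\kappa(\bar x_t+\Lambda_t-z)u_z-\tfrac12u_z^2+\tfrac12\theta^2(z-\Lambda_t-\bar x_t)^2=ru\qquad\text{in }\{z>\Lambda_t\}.$$
This set is relatively open, and the coefficients are locally bounded even when $\Lambda$ jumps.

Extend $u$ by zero. It is locally Lipschitz in $z$, uniformly in the approximation. Because $\Lambda$ is nondecreasing, a point $z$ at which default occurs remains a zero of $u$ at later times. Dynamic programming therefore gives a uniform local $\frac12$-Hölder bound in $t$. Interior estimates give uniform $W^{1,2}_{p,\rm loc}$ bounds.

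Let $R\to\infty$, and let the environments converge to any tame environment. A subsequence of the value functions converges to a continuous solution of the equation above, which vanishes for $z\le\Lambda_t$ and satisfies (15) and (31). The gradients converge locally uniformly in $\{z>\Lambda_t\}$.

By the Itô-Krylov formula, any control of finite cost has cost
$$u(t,x)+\tfrac12\,\mathbb E\int_t^\tau e^{-r(s-t)}\big(\eta_s+v(s,X_s)\big)^2ds .$$
The term at infinity vanishes along a sequence of times, by (31), finiteness of the cost and $2\mu<r$. The feedback $-v$ has finite cost because $u\ge0$. This identifies the limit with (4) and proves (i). The comparison argument for (16) now applies to the limit, and the same compactness argument proves (iii). ∎

## B Existence of an equilibrium

Let $k(t)=C_1\theta^2(2+x_0^2e^{2\mu t})$, with $C_1$ as in (17). Let $n$ be a positive, continuous, increasing function, to be chosen below. Let $\mathcal K$ be the set of environments such that
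$$\bar x_0=x_0,\qquad-k(t)\le\frac d{dt}\log\bar x_t\le\mu,\qquad e_t\le n(t).$$
In the variables $(\log\bar x,e)$, this is a convex compact subset of $C_{\rm loc}\times L^1_{\rm loc}$.

Given an environment in $\mathcal K$, solve (3) with the feedback
$$\eta=-\min\big\{v(t,x),\ C_1\theta^2(x+\bar x_t+\bar x_t^3)\big\}.$$
Define a new environment $(\bar x',e')\in\mathcal K$ as follows: $e'=\min(\mathbb E[M],n)$, and $\frac d{dt}\log\bar x'_t$ is the projection of $\mathbb E[\eta_t]/\bar x_t$ onto $[-k(t),\mu]$.

**The map is well defined and continuous.** Without its $ds$-term, (3) is solved pathwise by the default times
$$\tau_j=\inf\Big\{t\ge0:\ X_{0-}+W_t-\Lambda_t+\sum_{i<j}\bar x_{\tau_i}\le0\Big\}.$$
The drift has linear growth in $X_{0-}+\sup|W|$ on bounded time intervals. Girsanov's theorem therefore restores it and gives a solution that is unique in law.

Since $\Lambda$ is nondecreasing, the strong Markov property shows that the path in the definition of $\tau_j$ takes negative values immediately after $\tau_j$. This is the crossing property used in [9]. By induction on $j$, the default times converge almost surely when the environments converge. Hence $X_t$ and $M_t$ converge almost surely for almost every $t$.

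By Lemma 8(iii), the Girsanov densities converge in probability, and so in $L^1$ by Scheffé's lemma. The second moments of $X$ and $M$ are locally bounded, uniformly on $\mathcal K$. Thus $\mathbb E[\eta]$ and $\mathbb E[M]$ converge in $L^1_{\rm loc}$. The Schauder-Tychonoff theorem now provides a fixed point.

**The truncations are inactive.** At the fixed point, let $t_1=\inf\{t:\mathbb E[M_t]\ge n(t)\}$. Before $t_1$ we have $e=\mathbb E[M]$, and the difference $\delta_t=\mathbb E[X_t]-\bar x_t$ satisfies
$$|\dot\delta_t+\kappa\delta_t|=\big|\mathbb E[\eta_t]-\dot{\bar x}_t\big|\le C_1\theta^2|\delta_t| .$$
So $\delta=0$ on $[0,t_1)$.

If $t_1<\infty$, then $e_{t_1}=n(t_1)$ and $\mathbb E[X_{t_1}]\ge\bar x_{t_1}$. The drift in (21) and the second moment of $Y$ have local bounds that do not involve $n$. Lemma 10 therefore bounds $e_{t_1}$ by a locally bounded function of $t_1$ that is independent of $n$. Choosing $n$ larger than this function forces $t_1=\infty$.

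Thus (5) holds at all times, and $-v\le\eta\le\pi$. Lemma 9 then shows that $\eta=-v$. By Lemma 8(i), the fixed point is an equilibrium. ∎
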